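\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\large Convergence rates of posterior distributions from pairwise\\
Hellinger distances: the price of dependence}

\vspace{6mm}
{\large\bf Abstract}

\vspace{3mm}
\begin{minipage}{12cm}
For independent observations, Hellinger distances between pairs of parameters
supply the tests needed for posterior convergence rates. We study what they
give under dependence. The assumptions are of Ibragimov--Has'minskii type: the
affinity with the true law decays exponentially, and the Hellinger distance is
Lipschitz in the parameter. If they hold for each of $N$ successive blocks of
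data ($N=1$ imposes no structure), the numerator of the posterior is controlled
by a quantization error of the prior. For every prior on a Hilbert space whose
quantization error is not negligible, we construct an experiment with a lower
bound of the same form.

For the uniform prior on a $D$-dimensional convex body containing a large enough
ball around the truth, the worst-case rate for $N=1$ is $D\sqrt{\log(2D)/n}$
instead of $\sqrt{D/n}$. For $N\le D$, under an added Kullback--Leibler bound, it
is $D\sqrt{\log(2D/N)/(nN)}$. In fixed dimension we find the best exponent in the
Ibragimov--Has'minskii tail bound. Finally, consider stationary models with strong
mixing coefficients uniformly $O(e^{-k^\kappa})$ and a local moment bound on the
likelihood ratio. For a Gaussian series prior and a truth of regularity $\gamma$,
the posterior attains the rate $n^{-\gamma/(2\gamma+1)}$ if $\kappa>1/(2\gamma+1)$,
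and can be almost surely inconsistent if $\kappa<1/(2\gamma+1)$. Our construction
also disproves a test-free rate theorem of Xing, of which we give a corrected form.
\end{minipage}
\end{center}

\section{Introduction}

This article asks how fast a posterior distribution must converge when all that is
known about a dependent model is how its members compare two at a time. Let
$(P_\theta^{(n)}:\theta\in\Theta)$ be a dominated experiment with observation
$X^{(n)}$ and jointly measurable densities $p_\theta^{(n)}$. Let $(\Theta,d)$ be a
separable semimetric space and $\theta_0$ the true parameter. For a Borel prior
$\Pi$, which may depend on $n$, put
$$R_\theta=\frac{p_\theta^{(n)}}{p_{\theta_0}^{(n)}}(X^{(n)}),\qquad
I(A)=\int_AR_\theta\,\Pi(d\theta),\qquad \Pi(A\,|\,X^{(n)})=\frac{I(A)}{I(\Theta)}.$$
The denominator is bounded below by comparing $\theta_0$ with one $\theta$ at a
time. The difficulty is to bound $I(A)$ from above when $A$ is far from $\theta_0$.

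For independent observations this is done with the tests between Hellinger balls of
Le Cam \cite{lc} and Birg\'e \cite{bi}, see Ghosal, Ghosh and van der Vaart
\cite{ggv}. For dependent observations Ghosal and van der Vaart \cite{gv} assume that
such tests exist and verify this model by model. Martin and Hong \cite{mh} and Kleijn
\cite{kl} give other approaches. Pseudoposteriors, in which the likelihood is raised
to a power smaller than one, need only pairwise affinities \cite{wh,bpy,xi}. Xing
\cite{xi} proposed that affinities should also suffice for the posterior itself. In
that paper tests are replaced by a prior-dependent integration condition, which is
asserted to hold in every experiment as soon as a convex metric is dominated by the
logarithmic affinity of the joint laws. In fixed dimension a statement of this kind
is classical. Ibragimov and Has'minskii (\cite{ih}, Theorem I.5.2 and its proof)
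obtain exponential posterior tails in an arbitrary experiment from decay of the
affinity and continuity in Hellinger distance. Their constants depend on the
dimension, and we know of no earlier result giving the true dependence.

We show that pairwise information does give a rate, but a slower one, and we
determine the loss. Suppose that the pairwise conditions hold for $N$ successive
blocks of data and that the prior concentration rate is $\eps_n$. Then it suffices to
compute the entropy of the prior at a radius shrunk by a factor of the form
$e^{-Cn\eps_n^2/N}$ (Theorem \ref{t1} and Corollary \ref{c1}). Our main result,
Theorem \ref{t2}, is a converse for arbitrary priors on a Hilbert space. The two
methods give three sharp statements, under assumptions specified in Sections 3 and 4.
\begin{itemize}
\item For a uniform prior in dimension $D$, the conditions of Ibragimov and
Has'minskii give the rate $D\sqrt{\log(2D)/n}$ and nothing better. To guarantee
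$\sqrt{D/n}$ one needs a number of blocks of order $D$ (Theorem \ref{t3}).
\item For a squared Hellinger distance that is H\"older of order $\beta$, the best
exponent in their tail bound is $2/(1+(1+D/\beta)^2)$ (Theorem \ref{t4}).
\item For stationary models with mixing rate $e^{-k^\kappa}$ and a Gaussian series
prior of regularity $\gamma$, the worst case jumps from the usual rate to
inconsistency as $\kappa$ falls below $1/(2\gamma+1)$ (Theorem \ref{t6}).
\end{itemize}
It also follows that Proposition 2 and Corollary 1 of \cite{xi} are false as stated.

The upper bounds use known devices, namely majority votes of likelihood ratio tests
over blocks, in the manner of \cite{lc}, and the Cantor-like blocking of Merlev\`ede,
Peligrad and Rio \cite{mpr}. The main novelty is in the lower bounds. As in the
inconsistency example of Barron, Schervish and Wasserman \cite{bsw}, many laws far from
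the truth are made to average to the truth. In that example the entropy condition
fails. Here it may hold at the usual scale, because the laws differ only on a rare
event, where the data reveal $\theta$ with very high precision through random Fourier
features \cite{rr}.

Section 2 contains the general bounds. Section 3 treats finite-dimensional parameters
and stationary sequences. Section 4 deals with Gaussian series priors and with the
integration condition. The remaining proofs are in the Appendix.

We write $P_0$ for probability and expectation under $\theta_0$, and
$$H(p,q)^2=\int(\sqrt p-\sqrt q)^2,\qquad \rho(p,q)=\int\sqrt{pq},\qquad
K(p,q)=\int p\log(p/q).$$
Thus $\rho=1-H^2/2$ and $\frac12\int|p-q|\le H\le\sqrt K$. Closed balls are denoted by
$B(\theta,r)$ and covering numbers by $\mathcal N$.

\section{General convergence rate theorems}

Let $X^{(n)}$ consist of $N$ successive blocks and put $m=n/N$. Let $p_{\theta,i}$ be
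the conditional density of the $i$th block given the earlier ones.

\begin{ass}\label{a1}
There is $L\ge1$ such that, for all $i$, all values of the earlier blocks and all
$\theta,\theta'\in\Theta$,
\begin{align}
\rho(p_{\theta,i},p_{\theta_0,i})&\le e^{-m\,d(\theta,\theta_0)^2/2},\label{sep}\\
H(p_{\theta,i},p_{\theta',i})^2&\le L\,m\,d(\theta,\theta')^2.\label{lip}
\end{align}
\end{ass}

For $N=1$ these are conditions on the joint laws alone. Then \eqref{sep} is inequality
(1) of \cite{xi} at $\theta_0$, and in a smooth model with convex
$\Theta\subset\R^D$, \eqref{lip} holds if the Fisher information is at most $4Ln$
times the identity. At the other extreme, i.i.d.\ observations with the Hellinger
distance satisfy Assumption \ref{a1} for every divisor $N$ of $n$.

The prior enters through the truncated quantization error
$$Q(s,A,j)=\inf_{T\subset\Theta,\ |T|\le e^s}\ \int_A\big(1\wedge\sqrt m\,d(\theta,T)\big)^j\,\Pi(d\theta).$$

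\begin{thm}\label{t1}
Suppose that Assumption \ref{a1} holds and that $m\eps^2\ge100$. Let
$A\subset\{\theta:d(\theta,\theta_0)>\eps\}$ be measurable and put
$$U(A)=e^{-n\eps^2/11}\,\Pi(A)+(16L)^{N/2}\,Q(n\eps^2/10,A,N).$$
Then $P_0\big(I(A)>z\,U(A)\big)\le z^{-1}+e^{-n\eps^2/11}$ for every $z>0$.
\end{thm}

To obtain a rate theorem we use two notions from \cite{xi}. The first is the
neighbourhood
$$W_n(\theta_0,\eps)=\{\theta:\ P_0R_\theta^{-1/2}\le e^{3n\eps^2/2}\},$$
which is defined there, equivalently, by a modified Hellinger distance. The second is
the Hausdorff $\alpha$-entropy $J(\delta,\Theta,\alpha,d)$. It is the logarithm of the
infimum of $\sum_j\Pi(B_j)^\alpha$ over covers of $\Theta$ by measurable sets, each
contained in a ball of radius $\delta$.

\begin{cor}\label{c1}
Suppose that Assumption \ref{a1} holds with a fixed $L$ and $N=N_n\le n\eps_n^2$, where
$n\eps_n^2/\log n\to\infty$. Let $0<\alpha<1$, $\bar\eps_n\ge\eps_n$ and
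$\delta_n=(16Lm)^{-1/2}e^{-8n\eps_n^2/N}$. If
$$\Pi\big(W_n(\theta_0,\eps_n)\big)\ge e^{-n\eps_n^2}\qquad\text{and}\qquad
J(\delta_n,\Theta,\alpha,d)\le n\bar\eps_n^2,$$
then $\Pi(d(\theta,\theta_0)>r\bar\eps_n\,|\,X^{(n)})\to0$ almost surely for every
large $r$.
\end{cor}

When $N$ is of order $n\eps_n^2$, the radius $\delta_n$ is of order $\eps_n$ and this
is a theorem of the familiar kind. When $N=1$, the radius is exponentially small. We
now show that this is not a defect of the proof. In the next two statements $\Theta$ is
a Borel subset of a separable Hilbert space, $d$ is given by the norm, and
$$A_\eps=\{\theta\in\Theta:\ \eps<\|\theta-\theta_0\|\le2\eps\}.$$

\begin{prop}\label{p1}
There are universal constants $C_0,C_1\ge1$ with the following property. Whenever
$m\eps^2\ge100$ and $0<m\delta^2\le1$, there is an experiment consisting of $N$ i.i.d.\
blocks, with block densities $p_\theta$, such that:
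\begin{itemize}
\item[(a)] For all $\theta,\theta'\in\Theta$,
$$\rho(p_\theta,p_{\theta'})\le e^{-m\|\theta-\theta'\|^2/2},\qquad
K(p_\theta,p_{\theta'})\le33\,m\|\theta-\theta'\|^2 .$$
\item[(b)] For $\|\theta-\theta_0\|\le\eps/4$ the likelihood ratio is Gaussian:
$$R_\theta=\exp\big(8\sqrt n\,\langle Z,\theta-\theta_0\rangle-32\,n\|\theta-\theta_0\|^2\big),$$
where $Z$ is a standard white noise under $P_0$.
\item[(c)] If a probability measure $\nu$ on $A_\eps$ satisfies
$\nu(B(\theta,\delta))\le e^{-C_0n\eps^2}$ for all $\theta\in\Theta$, then
$$P_0\Big(\int R_\theta\,\nu(d\theta)\Big)^{-1}\le\Big(\frac{C_1(m\eps^2)^2}{m\delta^2}\Big)^N.$$
\end{itemize}
\end{prop}

\begin{thm}\label{t2}
There is a universal constant $C$ with the following property. Let $\Pi$ be any prior,
let $m\eps^2\ge100$, and suppose that $Q=Q(Cn\eps^2,A_\eps,3N)$ exceeds
$2e^{-n\eps^2}\Pi(A_\eps)$. Then there is an experiment of $N$ i.i.d.\ blocks satisfying
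{\rm(a)} and {\rm(b)} of Proposition \ref{p1}, and hence Assumption \ref{a1}, for which
$$P_0\big(I(A_\eps)<z^{-1}(Cm\eps^2)^{-2N}Q\big)\le z^{-1}\qquad\text{for every }z>0.$$
\end{thm}

Thus the same functional of the prior bounds the worst-case numerator from both sides.
The bounds differ in the constant multiplying $n\eps^2$, in the order $N$ or $3N$ of
the moment, and by a factor $e^{O(N\log(m\eps^2))}$.

The Kullback--Leibler bound in (a) cannot be replaced by one on a R\'enyi divergence of
fixed order $1+c>1$. Indeed, suppose that
$\int (p^{(n)}_\theta)^{1+c}(p^{(n)}_t)^{-c}\le e^{Lnd(\theta,t)^2}$ for all pairs.
By H\"older's inequality the likelihood ratio test of $\theta_0$ against $t$ then has
exponentially small errors on a ball around $t$, and the theory of \cite{gv} applies.
This argument is well known, see for instance \cite{njg}.

\section{Some special cases}

\subsection{Finite-dimensional parameters}

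In this subsection $d$ is the Euclidean distance on $\R^D$.

\begin{thm}\label{t3}
Let $\Pi$ be uniform on a convex body $\Theta\subset\R^D$, let $1\le N\le D$, and put
$$\eps_*=D\sqrt{\frac{\log(2D/N)}{nN}}.$$
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{a1} holds. If $N>1$, suppose also that
$K(p_{\theta_0}^{(n)},p_\theta^{(n)})\le Ln\|\theta-\theta_0\|^2$ for all $\theta$.
For every $\xi>0$ there is $r$, depending only on $\xi$ and $L$, such that
$$P_0\,\Pi\big(\|\theta-\theta_0\|>r\eps_*\,|\,X^{(n)}\big)\le\xi.$$
\item[(ii)] Suppose that $\Theta$ contains the Euclidean ball of radius $\eps_*$ around
$\theta_0$. There is an experiment of $N$ i.i.d.\ blocks satisfying {\rm(a)} of
Proposition \ref{p1} such that, for a universal $c>0$,
$$P_0\,\Pi\big(\|\theta-\theta_0\|\le c\eps_*\,|\,X^{(n)}\big)\le2^{-D}.$$
\end{itemize}
\end{thm}

In fixed dimension the loss shows up in the tails, and it can be computed exactly. As
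in \cite{ih} we use the local parameter, so that $n=N=1$ and $\theta_0=0$. For
$0<\beta\le2$ let $\mathcal E$ be the class of experiments indexed by $\R^D$ such that
$$\rho(p_\theta,p_0)\le e^{-\|\theta\|^2/2},\qquad
H(p_\theta,p_{\theta'})^2\le L\|\theta-\theta'\|^\beta\qquad\text{for all }\theta,\theta'.$$

\begin{thm}\label{t4}
Let $\Pi$ have a positive continuous density $\pi$ on $\R^D$ with
$\log\pi(\theta)=o(\|\theta\|^2)$ at infinity. If $L$ exceeds a constant depending only
on $D$, then, as $r\to\infty$,
$$\sup_{\mathcal E}P_0\,\Pi(\|\theta\|>r\,|\,X)=\exp\Big(-(b+o(1))\frac{r^2}2\Big),
\qquad b=\frac2{1+(1+D/\beta)^2}.$$
\end{thm}

\subsection{Stationary sequences}

For time series one would rather not assume anything about conditional laws. Mixing can
take their place. Let $X^{(n)}=(X_1,\dots,X_n)$ be a stretch of a sequence that is
strictly stationary under every $P_\theta$. Its strong mixing coefficient
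$\alpha_\theta(k)$ is the supremum of $|P_\theta(E\cap E')-P_\theta(E)P_\theta(E')|$ over
$E\in\sigma(X_t:t\le0)$ and $E'\in\sigma(X_t:t\ge k)$.

\begin{ass}\label{a2}
There are $L\ge1$ and $0<\kappa<1$ such that, for every $n$, the laws of $X^{(n)}$
satisfy Assumption \ref{a1} with $N=1$, and $\alpha_\theta(k)\le Le^{-k^\kappa}$ for all
$\theta$ and $k\ge1$.
\end{ass}

\begin{thm}\label{t5}
Suppose that Assumption \ref{a2} holds, that $n\eps_n^2/\log n\to\infty$ and that
$n\eps_n^2=o(n^\kappa)$. Suppose that there are a constant $c_1$ and measurable sets
$\Theta_n$ such that, for large $n$,
\begin{gather*}
\log\mathcal N(\eps_n,\Theta_n,d)\le c_1n\eps_n^2,\qquad
\Pi(\Theta\setminus\Theta_n)\le e^{-8n\eps_n^2},\\
\Pi\big(W_n(\theta_0,\eps_n)\big)\ge e^{-n\eps_n^2}.
\end{gather*}
Then $\Pi(d(\theta,\theta_0)>r\eps_n\,|\,X^{(n)})\to0$ almost surely for every large $r$.
\end{thm}

The next section shows that the exponent in $n\eps_n^2=o(n^\kappa)$ is sharp.

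\section{Applications}

\noindent{\it 4.1. Gaussian series priors.} Let $\Theta=\ell^2$ with its norm and let
$\gamma>0$. Under the fixed prior $\Pi$, let the coordinates $\theta_i$ be independent
$N(0,i^{-1-2\gamma})$ variables. Assume that $\sum_i i^{2\gamma}\theta_{0,i}^2<\infty$.
To control the denominator we require that, for all $n$,
\begin{equation}\label{loc}
P_0R_\theta^{-1/2}\le e^{Ln\|\theta-\theta_0\|^2}\qquad\text{whenever }\|\theta-\theta_0\|\le1/L.
\end{equation}

\begin{thm}\label{t6}
{\rm(i)} If $\kappa>1/(2\gamma+1)$, then in every model satisfying Assumption \ref{a2}
and \eqref{loc} we have, for every large $r$,
$$\Pi\big(\|\theta-\theta_0\|>r\,n^{-\gamma/(2\gamma+1)}\,|\,X^{(n)}\big)\to0\qquad\text{almost surely}.$$
{\rm(ii)} If $0<\kappa<1/(2\gamma+1)$, there is a stationary model satisfying Assumption
\ref{a2} and \eqref{loc}, with
$K(p_\theta^{(n)},p_{\theta'}^{(n)})\le33n\|\theta-\theta'\|^2$ for all $n,\theta,\theta'$,
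in which
$$\Pi\big(\|\theta-\theta_0\|\le1/240\,|\,X^{(n)}\big)\to0\qquad\text{almost surely}.$$
\end{thm}

\begin{proof}[Proof of {\rm(i)}]
We use Theorem 2.1 of van der Vaart and van Zanten \cite{vz} and the standard bound on
the concentration function of this prior (\cite{gvb}, Chapter 11). They give a multiple
$e_n$ of $n^{-\gamma/(2\gamma+1)}$ such that $\Pi(B(\theta_0,2e_n))\ge e^{-ne_n^2}$ and
such that, for every $C>1$ and large $n$, there are sets $\Theta_n$ with
$$\log\mathcal N(3e_n,\Theta_n,d)\le6Cne_n^2,\qquad \Pi(\Theta\setminus\Theta_n)\le e^{-Cne_n^2}.$$
Take $\eps_n=3\sqrt L\,e_n$ and $C=72L$. By \eqref{loc}, $W_n(\theta_0,\eps_n)$ contains
$B(\theta_0,2e_n)$ for large $n$, so Theorem \ref{t5} applies.
\end{proof}

Part (ii) is proved in the Appendix. Its model is built for the given $\theta_0$, and
under $\theta_0$ the observations are i.i.d. The inconsistency is therefore caused
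entirely by dependence under false parameters. We do not treat the boundary case
$\kappa=1/(2\gamma+1)$.

\bigskip
\noindent{\it 4.2. The integration condition.} Suppose that $d$ is given by a norm and
that $\rho(p_\theta^{(n)},p_{\theta'}^{(n)})\le e^{-nd(\theta,\theta')^2/2}$ for all pairs.
Proposition 2 of \cite{xi}, with $\alpha=1/2$ and $\delta=1/4$, asserts that then
\begin{equation}\label{xing}
P_0\,I(A_\eps)^{1/2}\le2\exp\big(J(\eps/4,A_\eps,1/2,d)-n\eps^2/16\big).
\end{equation}
Take $\Theta=\ell^2$, $\theta_0=0$, $N=1$ and $D=\lfloor n^{1/3}\rfloor$. Use the
experiment of Proposition \ref{p1}, with $\eps$ and $\delta$ as in the proof of Theorem
\ref{t3}(ii), so that $n\eps^2$ is a constant multiple of $D^2\log(2D)$. Let the prior
be uniform on $A_\eps\cap\R^D$. The right side of \eqref{xing} is at most
$2\cdot17^{D/2}e^{-n\eps^2/16}$. By \eqref{neg} below and Jensen's inequality, the left
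side is at least $(2D^{1/4})^{-D/2}$. Hence \eqref{xing} fails for large $n$.

The rate theorem deduced from it, Corollary 1 of \cite{xi}, fails in the same experiment.
Let the prior be uniform on the unit ball of $\R^D$ and put $\eps_n=\sqrt{D/n}$. By
Proposition \ref{p1}(b), $P_0R_\theta^{-1/2}=e^{24n\|\theta\|^2}$ on $B(0,\eps/4)$, so
$W_n(0,\eps_n)\supset B(0,\eps_n/4)$ for large $n$. Comparison of volumes gives
$$\exp J(j\eps_n/4,A_{j\eps_n},1/2,d)\le(136j)^{D/2}\,\Pi\big(W_n(0,\eps_n)\big)^{1/2},$$
which implies the hypothesis of that corollary. It would yield the rate $n^{-1/3}$. But
by the proof of Theorem \ref{t3}(ii) the posterior leaves a ball of radius of order
$n^{-1/6}\sqrt{\log n}$.

The step that fails in \cite{xi} treats a prior average of densities as a member of the
model. Our example says nothing against the applications there to independent or
Gaussian observations, for which tests exist. Corollary \ref{c1} above is a replacement
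that holds in general experiments satisfying \eqref{sep} and \eqref{lip}.

\section{Appendix}

\begin{lem}\label{l1}
{\rm(a)} If $W=W_n(\theta_0,\eps)$ has positive prior mass, then
$P_0(I(\Theta)\le e^{-5n\eps^2}\Pi(W))\le e^{-n\eps^2}$.

{\rm(b)} For measurable sets $A,B$ of positive prior mass,
$$P_0\,\Pi(B\,|\,X^{(n)})\le\big(P_0I(B)^{1/2}\big)^{1/2}\big(P_0I(A)^{-1}\big)^{1/4}.$$

{\rm(c)} For densities $p_0,p_1,p$, a number $\tau>0$ and $E=\{p_1>\tau p_0\}$,
$$\int_Ep_0\le\tau^{-1/2}\rho(p_0,p_1),\qquad
\int_{E^c}p\le2\tau^{1/2}\rho(p_0,p_1)+2H(p,p_1)^2.$$
\end{lem}

\begin{proof}
Part (a) is Lemma 1 of \cite{xi}: Jensen's inequality gives
$P_0(I(W)/\Pi(W))^{-1/2}\le e^{3n\eps^2/2}$, and Markov's inequality applies. For (b),
use $\Pi(B|X^{(n)})\le(I(B)/I(A))^{1/4}$ and the inequalities of Cauchy--Schwarz and
Jensen. For (c), note that $p_0\le\sqrt{p_0p_1/\tau}$ on $E$, that
$p_1\le\sqrt{\tau p_0p_1}$ on $E^c$, and that $p\le2p_1+2(\sqrt p-\sqrt{p_1})^2$.
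\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We may assume that $\Pi(A)>0$. Let $|T|\le e^{n\eps^2/10}$ and put
$\omega(\theta)=1\wedge\sqrt m\,d(\theta,T)$ and $\rho_0=e^{-0.4m\eps^2}$. For each
$t\in T$ with $d(t,\theta_0)\ge0.9\eps$, let $\phi_t$ be the indicator that
$p_{t,i}>p_{\theta_0,i}$ at the data for at least $N/2$ indices $i$. Let $\phi$ be the
maximum of these indicators, and zero if there are none.

Consider $N$ successive events, each of conditional probability at most $h$ given the
past. By a union bound over subsets, at least half of them occur with probability at
most $(4h)^{N/2}$. Lemma \ref{l1}(c) with $\tau=1$, \eqref{sep} and $N\le n\eps^2/100$
therefore give
$$P_0\phi\le|T|(4\rho_0)^{N/2}\le e^{-n\eps^2/11}.$$
If $\theta\in A$ and $\omega(\theta)<1$, a nearest point $t\in T$ has
$d(t,\theta_0)\ge\eps-m^{-1/2}\ge0.9\eps$. Using also \eqref{lip}, we get
$$P_\theta^{(n)}(1-\phi)\le\big(8\rho_0+8L\omega(\theta)^2\big)^{N/2}
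\le e^{-n\eps^2/6}+(16L)^{N/2}\omega(\theta)^N.$$
The last bound is trivial if $\omega(\theta)=1$. Now
$P_0[(1-\phi)R_\theta]\le P_\theta^{(n)}(1-\phi)$. So for $T$ close enough to optimal,
Fubini's theorem gives $P_0[(1-\phi)I(A)]\le U(A)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Put $\eps=r\bar\eps_n$ and $s=n\eps^2/10$. Then $m\eps^2\ge r^2$. Take a disjoint cover
by sets $B_j$ of radius $\delta_n$ with $\sum_j\Pi(B_j)^\alpha\le2e^{n\bar\eps_n^2}$. At
most $e^s$ of them have mass at least $e^{-s}$. Let $T$ consist of their centres. The
other sets have total mass at most $2e^{n\bar\eps_n^2-(1-\alpha)s}$. Since
$(16Lm\delta_n^2)^{N/2}=e^{-8n\eps_n^2}$ and $N\le n\eps_n^2$, the set
$A=\{d(\theta,\theta_0)>\eps\}$ has $U(A)\le3e^{-8n\eps_n^2}$ for large $r$.

Apply Theorem \ref{t1} with $z=e^{n\eps_n^2}$, Lemma \ref{l1}(a) and the Borel--Cantelli
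lemma. Almost surely $I(A)\le3e^{-7n\eps_n^2}$ and $I(\Theta)\ge e^{-6n\eps_n^2}$ for all
large $n$.
\end{proof}

We next describe the ingredients of the lower bounds. Translate so that $\theta_0=0$,
identify the Hilbert space with $\ell^2$ or $\R^D$, and fix $\eps>0$ and $\lambda\ge1$.
When two parameters $\theta,\theta'$ are under discussion we write $d=\|\theta-\theta'\|$.

Let $G_v$ be the law of $8v+Z$, where $Z$ has independent standard normal coordinates. Then
$$\rho(G_v,G_w)=e^{-8\|v-w\|^2},\qquad K(G_v,G_w)=32\|v-w\|^2.$$
Define $\Gamma0=0$ and $\Gamma\theta=h(\|\theta\|)\,\theta/\|\theta\|$, where
$$h(r)=\begin{cases}r,&r\le\eps/2,\\ \eps-r,&\eps/2\le r\le\eps,\\ (r-2\eps)_+,&r\ge\eps.\end{cases}$$
Since $h$ is $1$-Lipschitz and $0\le h(r)\le r$, the law of cosines shows that $\Gamma$ is
$1$-Lipschitz. It is the identity on $B(0,\eps/2)$ and vanishes on $A_\eps$, and
$\|\Gamma\theta-\theta\|\le2\eps$ everywhere.

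Let $F$ be the law of a triple $(g,V,\zeta)$ of independent variables, where $g$ is
distributed as $Z$, $V$ is uniform on $[0,2\pi]$ and $\zeta$ is a fair sign. Put
$$\chi(\theta)=1\wedge(4\|\theta\|/\eps-1)_+,\qquad
f_\theta(g,V)=\tfrac12\chi(\theta)\cos\big(\lambda\langle g,\theta\rangle+V\big).$$
Here $\langle g,\theta\rangle=\sum_ig_i\theta_i$, with value zero where the series diverges.
Let $F_\theta$ have density $1+\zeta f_\theta$ with respect to $F$. Note that $F_\theta=F$
on $B(0,\eps/4)$.

\begin{lem}\label{l2}
{\rm(a)} $K(F_\theta,F_{\theta'})\le(4\eps^{-2}+\lambda^2/4)\,d^2$.

{\rm(b)} If $\|\theta\|\ge\eps/2$, then $\rho(F_\theta,F)\le e^{-1/96}$ and
$\rho(F_\theta,F_{\theta'})\le e^{-(1\wedge d^2)/288}$.

{\rm(c)} Let $(g_l,V_l,\zeta_l)$, $1\le l\le M$, be i.i.d.\ with law $F$. Let $\nu$ be a
probability measure on $\Theta$ with $\nu(B(\theta,\delta))\le6^{-M}$ for all
$\theta\in\Theta$. Then
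$$E\Big(\int\prod_{l=1}^M\big(1+\zeta_lf_\theta(g_l,V_l)\big)\,\nu(d\theta)\Big)^{-1}
\le\exp\Big(\frac{1+Me^{-\lambda^2\delta^2/2}}6\Big).$$
\end{lem}

\begin{proof}
Write $\chi=\chi(\theta)$, $\chi'=\chi(\theta')$ and $w=1-e^{-\lambda^2d^2/2}$. Integrating
first over $V$ and then over $g$, we find
\begin{equation}\label{ker}
\int f_\theta f_{\theta'}\,dF=\frac{\chi\chi'}8e^{-\lambda^2d^2/2},\qquad
\Delta:=\int(f_\theta-f_{\theta'})^2dF=\frac{(\chi-\chi')^2+2\chi\chi'w}8 .
\end{equation}
The densities lie in $[1/2,3/2]$. Hence $K(F_\theta,F_{\theta'})\le2\Delta$, by comparison
with the chi-square divergence, and $H(F_\theta,F_{\theta'})^2\ge\Delta/6$. The first
inequality gives (a), and the second gives $\rho(F_\theta,F_{\theta'})\le e^{-\Delta/12}$.
If $\chi=1$, then
$$8\Delta\ge w\big((1-\chi')^2+2\chi'\big)\ge w\ge(1\wedge d^2)/3,$$
and $8\Delta=1$ for $\theta'=0$. This proves (b).

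For (c), let $Z_l$ be the integral of the product of the first $l$ factors, with $Z_0=1$.
Let $\nu_l$ be the probability measure obtained by weighting $\nu$ with that product. Then
$\nu_l\le3^M\nu$, so every ball $B(\theta,\delta)$ has $\nu_l$-mass at most $2^{-M}$. Moreover
$$Z_l=Z_{l-1}(1+\zeta_l\bar f_l),\qquad \bar f_l=\int f_\theta(g_l,V_l)\,\nu_{l-1}(d\theta).$$
Let $E_{l-1}$ denote expectation given the first $l-1$ triples. By \eqref{ker},
$$E_{l-1}\bar f_l^{\,2}\le\frac18\iint e^{-\lambda^2d^2/2}\,d\nu_{l-1}\,d\nu_{l-1}
\le\frac{2^{-M}+e^{-\lambda^2\delta^2/2}}8.$$
Averaging over $\zeta_l$ and using $|\bar f_l|\le1/2$, we get
$$E_{l-1}(1+\zeta_l\bar f_l)^{-1}=E_{l-1}(1-\bar f_l^{\,2})^{-1}\le1+\tfrac43E_{l-1}\bar f_l^{\,2}.$$
Iterating this bound $M$ times proves (c), because $M2^{-M}\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Multiplying $\theta$, $\eps$ and $\delta$ by $\sqrt m$, we may assume that $m=1$, so that
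$n=N$, $\eps\ge10$ and $\delta\le1$. Put
$$k=\lceil40000\,\eps^2\rceil,\qquad\lambda=\delta^{-1}\sqrt{2\log k},\qquad\eta=1/(k\lambda^2).$$
Let each block have the law
$$P_\theta=(1-\eta)\,G_\theta\otimes F^{k}+\eta\,G_{\Gamma\theta}\otimes F_\theta^{k}.$$
We call the two terms the ordinary and the rare component. On $B(0,\eps/4)$ we have
$P_\theta=G_\theta\otimes F^k$, which gives (b). Joint convexity of $K$ and Lemma
\ref{l2}(a) give $K(P_\theta,P_{\theta'})\le32d^2+\eta k\lambda^2d^2=33d^2$.

We claim that each component of $P_\theta$ has affinity at most $e^{-2d^2}$ with each
component of $P_{\theta'}$. There are three cases.
\begin{itemize}
\item If $d\ge8\eps$, the parameters of the two Gaussian factors are at distance at least
$d-4\eps\ge d/2$, which suffices.
\item If every rare component in the pair has its parameter in $B(0,\eps/2)$, the Gaussian
factors are $G_\theta$ and $G_{\theta'}$, whose affinity is $e^{-8d^2}$.
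\item Otherwise $d<8\eps$ and Lemma \ref{l2}(b) applies to the second factors. Their affinity
is at most $e^{-k(1\wedge d^2)/288}\le e^{-2d^2}$, because $1\wedge d^2\ge d^2/(64\eps^2)$.
\end{itemize}
By subadditivity of the square root,
$$\rho(P_\theta,P_{\theta'})\le(1+2\sqrt\eta)e^{-2d^2}\le1.001\,e^{-2d^2},$$
which is at most $e^{-d^2/2}$ if $d\ge1/10$. If $d<1/10$, look only at the Gaussian part of
the block. Let $\Phi$ be the standard normal distribution function. Since $\Gamma$ is
$1$-Lipschitz, the total variation distance between $P_\theta$ and $P_{\theta'}$ is at least
$(1-2\eta)(2\Phi(4d)-1)\ge d$. Hence $\rho\le1-d^2/2$, and (a) is proved.

For $\theta\in A_\eps$ we have $\Gamma\theta=0$. Keeping only the rare component in every
block, we obtain, with $M=kN$,
$$R_\theta\ge\eta^N\prod_{l=1}^M\big(1+\zeta_lf_\theta(g_l,V_l)\big).$$
Under $P_0$ the $M$ triples are i.i.d.\ with law $F$. For $C_0=10^5$ we have
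$e^{-C_0n\eps^2}\le6^{-M}$. Also $Me^{-\lambda^2\delta^2/2}=N$. Lemma \ref{l2}(c) now gives
$$P_0\Big(\int R_\theta\,d\nu\Big)^{-1}\le(2/\eta)^N=(4k\log k/\delta^2)^N\le(C_1\eps^4/\delta^2)^N.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Again let $m=1$. Put $A=A_\eps$, $s=C_0n\eps^2$, $l_*=\lceil n\eps^2\rceil$ and
$\delta_l=2^{-l}$. For each $l=1,\dots,l_*$ run the following procedure. Start with $S=A$.
As long as some $\theta\in\Theta$ satisfies $\Pi(S\cap B(\theta,\delta_l))>e^{-s}\Pi(S)$,
remove such a ball from $S$, but make at most $\lceil e^{2s}\rceil$ removals. Let $S_l$ be
the final set. Call $l$ good if no such ball is left. If $l$ is not good, then
$\Pi(S_l)\le\exp(-e^s)\Pi(A)$.

Let $T$ consist of $\theta_0$ and the centres of all removed balls. Then $|T|\le e^{3s}$, and
every $\theta\in A$ with $d(\theta,T)>\delta_l$ lies in $S_l$. So for $C\ge3C_0$,
$$Q\le\delta_{l_*}^{3N}\Pi(A)+\sum_{l=1}^{l_*}\delta_{l-1}^{3N}\Pi(S_l)
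\le e^{-n\eps^2}\Pi(A)+8^N\sum_{l\ \rm good}\delta_l^{3N}\Pi(S_l).$$
The first term on the right is less than $Q/2$, and $\sum_{l\ge1}\delta_l^N\le1$. Hence some
good $l$ has $\delta_l^{2N}\Pi(S_l)\ge16^{-N}Q$. Apply Proposition \ref{p1} with
$\delta=\delta_l$, and let $\nu$ be $\Pi$ conditioned on $S_l$. This gives
$P_0I(A)^{-1}\le(16C_1\eps^4)^N/Q$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $x=D/N\ge1$ and $\eps_0=\sqrt{D/n}$. For a radius $\eps$ write $y=n\eps^2/D$, so that
$m\eps^2=xy$. The radius $\eps_*$ corresponds to $y=x\log(2x)$.

(i) Let $\xi<1$. By convexity of $\Theta$,
\begin{equation}\label{dbl}
\Pi(B(\theta_0,t'))\le(t'/t)^D\,\Pi(B(\theta_0,t))\qquad\text{for }t'\ge t>0.
\end{equation}
We first show that for some $c=c(\xi,L)>0$, with probability at least $1-4\xi$,
\begin{equation}\label{den}
I(\Theta)\ge(c/\sqrt x)^D\,\Pi(B(\theta_0,\eps_0)).
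\end{equation}
Let $Y_t$ be the prior average of $R_\theta$ over $B(\theta_0,t)$. If $N>1$, Jensen's
inequality gives $P_0(-\log Y_{\eps_0})\le LD$, while $P_0(\log Y_{\eps_0})_+\le1$. So
$Y_{\eps_0}\ge e^{-(LD+1)/\xi}$ with probability at least $1-\xi$. If $N=1$, take
$t=\xi/\sqrt{Ln}$. Then $P_0|Y_t-1|\le2\xi$ by \eqref{lip}, so $Y_t\ge1/2$ with probability
at least $1-4\xi$. Since now $x=D$, \eqref{den} follows from \eqref{dbl}.

For $j\ge0$ let $v=2^jr$ and $\eps=v\eps_*$, so that $y=v^2x\log(2x)\ge100$ if $r\ge13$. By
comparison of volumes, $A_\eps$ has a net of at most $e^{Dy/10}$ points at radius
$5\eps e^{-y/10}$. Hence
$$U(A_\eps)\le\Pi(A_\eps)\Big(e^{-Dy/11}+\big(20\sqrt{Lxy}\,e^{-y/10}\big)^N\Big).$$
By \eqref{dbl}, $\Pi(A_\eps)\le(2\sqrt y)^D\Pi(B(\theta_0,\eps_0))$. So the ratio of
$U(A_\eps)$ to the right side of \eqref{den} is at most
$$\big(C'xy\,e^{-y/(11x)}\big)^D\le\big(C'v^2(2x)^{3-v^2/11}\big)^D\le4^{-j}\xi^2,$$
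where $C'=C'(\xi,L)$ and $r$ is large in terms of $\xi$ and $L$. Apply Theorem \ref{t1} to
the $j$th shell with $z=2^j/\xi$, and sum over $j$. Outside an event of probability $7\xi$,
the posterior mass of $\{\|\theta-\theta_0\|>r\eps_*\}$ is at most $2\xi$. Replacing $\xi$ by
$\xi/9$ proves (i).

(ii) Let $a=1/(8C_0)$, $\eps=\sqrt a\,\eps_*$ and $\delta=\eps e^{-C_0y}$, so that
$y=ax\log(2x)$. Suppose first that $x$ exceeds a large universal constant $x_0$. Then
$m\eps^2\ge100$ and $m\delta^2\le1$, and we take the experiment of Proposition \ref{p1}.

The shell $A_\eps$ has at least the volume of a ball of radius $\eps$. So the uniform law
$\nu$ on it gives mass at most $(\delta/\eps)^D=e^{-C_0n\eps^2}$ to each ball of radius
$\delta$. Therefore
\begin{equation}\label{neg}
P_0\Big(\int R_\theta\,d\nu\Big)^{-1}\le\big(C_1xy\,e^{2C_0y}\big)^N
=\big((C_1xy)^{1/x}(2x)^{1/4}\big)^D\le(2x^{1/4})^D.
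\end{equation}
A ball of radius $\eps$ contains a cube of side $2\sqrt{y/n}$. Hence
$$P_0\Big(\int_{A_\eps}R_\theta\,d\theta\Big)^{-1}\le\big(x^{1/4}\sqrt{n/y}\big)^D.$$
On the other hand, Proposition \ref{p1}(b) gives
$$P_0\Big(\int_{B(\theta_0,\eps/4)}R_\theta\,d\theta\Big)^{1/2}
\le\Big(\frac{2\pi}{64n}\Big)^{D/4}Ee^{\|Z\|^2/4}\le n^{-D/4}.$$
By Lemma \ref{l1}(b), in which the normalization of the prior cancels, the expected posterior
mass of $B(\theta_0,\eps/4)$ is at most $(x^{1/4}/\sqrt y)^{D/4}\le2^{-D}$.

If $x\le x_0$, use Gaussian blocks $G_{\sqrt m\,\theta}$. Put $t_0=\eps_0/2\le\eps_*$. On
$B(\theta_0,t_0)$ we have $P_0R_\theta^{-1}\le e^{16D}$. By Jensen's inequality and Lemma
\ref{l1}(b), the expected posterior mass of $B(\theta_0,t)$ is at most $(e^{16}t/t_0)^{D/4}$
for $t\le t_0$. Take $t=e^{-16}t_0/16$, which is at least a universal multiple of $\eps_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
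Put $q=D/\beta$, so that $1/b=1+q+q^2/2$. Constants $c,C$ do not depend on $r$ or on the
experiment.

{\it Upper bound.} For large $v$ let $S=\{v<\|\theta\|\le v+1\}$ and $w=e^{-bv^2/2}$, and put
\begin{equation}\label{hd}
h=w^{1/\beta},\qquad\delta=w^{(1+q)/\beta}.
\end{equation}
The prior average of $(\sqrt{R_\theta}-1)^2$ over $B(0,h)$ has expectation at most $Lw$. So
outside an event of probability $4Lw$ it is at most $1/4$, and then
$I(\Theta)\ge\Pi(B(0,h))/4\ge cw^q$.

Take a $\delta$-net $T\subset S$ with $|T|\le Cv^Dw^{-q-q^2}$. Let $\phi$ be the indicator that
$p_t>w^{-q^2}p_0$ for some $t\in T$. Since $\rho(p_t,p_0)\le w^{1/b}$, Lemma \ref{l1}(c) gives
$$P_0\phi\le Cv^Dw,\qquad P_\theta(1-\phi)\le(2+2L)w^{1+q}\quad(\theta\in S).$$
Hence $P_0\Pi(S|X)\le Cv^Dw$. Summing over $v=r,r+1,\dots$ gives the upper bound.

{\it Lower bound.} Let $\mathcal K$ be a translate of $[0,1]^D$ at distance $r+1$ from the
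origin. The function $\omega(\theta)=(1-d(\theta,\mathcal K))_+$ vanishes unless
$r<\|\theta\|\le r_1$, where $r_1=r+2+\sqrt D$. Define $w$ by
$w^{1/b}=\frac12e^{-r_1^2/2}$, and $h,\delta$ by \eqref{hd}.

Fix a Lipschitz function $\psi\ge0$ supported in $[-1/4,1/4]^D$ with $\int\psi^2=1$. Let
$\psi_\theta$ be the periodization of $u\mapsto\delta^{-D/2}\psi((u-\theta)/\delta)$ on the torus
$\R^D/\mathbb Z^D$. On the torus put
$$s_\theta=\sqrt w\,(1-\|\theta\|/h)_++\delta^{\beta/2}\omega(\theta)\psi_\theta .$$
For large $r$ we have $\|s_\theta\|_2^2\le w\le1/2$. The sample space is the disjoint union of
the torus and $\R^D$. Let $P_\theta$ have density $s_\theta^2$ on the torus and equal
$(1-\|s_\theta\|_2^2)G_\theta$ on $\R^D$. With constants depending only on $D$,
\begin{gather*}
\|s_\theta-s_{\theta'}\|_2\le h^{\beta/2}(1\wedge d/h)+C\delta^{\beta/2}(1\wedge d/\delta)\le Cd^{\beta/2},\\
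H(p_\theta,p_{\theta'})\le2\|s_\theta-s_{\theta'}\|_2+H(G_\theta,G_{\theta'})\le Cd^{\beta/2}.
\end{gather*}
For the affinity there are three cases.
\begin{itemize}
\item If $\|\theta\|\le h$, both laws give mass at least $1/2$ to $\R^D$. So
$\rho(p_\theta,p_0)\le1-\frac12(1-e^{-8\|\theta\|^2})\le e^{-\|\theta\|^2/2}$ for large $r$.
\item If $\omega(\theta)>0$, the torus contributes at most
$\sqrt w\,\delta^{(\beta+D)/2}=w^{1/b}\le\frac12e^{-\|\theta\|^2/2}$, and $\R^D$ contributes at
most $e^{-8\|\theta\|^2}\le\frac12e^{-\|\theta\|^2/2}$.
\item For all other $\theta$ we have $\rho(p_\theta,p_0)\le e^{-8\|\theta\|^2}$.
\end{itemize}
Thus the experiment belongs to $\mathcal E$. The torus has $P_0$-probability $w$, and at each of
its points $u$,
$$\int_{\|\theta\|\le r}s_\theta(u)^2\,\Pi(d\theta)\le Cwh^D=Cw^{1+q},\qquad
\int_{\mathcal K}s_\theta(u)^2\,\Pi(d\theta)\ge w^{1+q}\min_{\mathcal K}\pi .$$
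Hence $P_0\Pi(\|\theta\|>r|X)\ge cw(1\wedge\min_{\mathcal K}\pi)=e^{-br^2/2-o(r^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Fix $c_2\ge30L$ with $c_2\log(4/3)\ge8+c_1$. Let $N$ be the power of two with
$c_2n\eps_n^2\le N<2c_2n\eps_n^2$, and put $\ell=\lfloor n/(2N)\rfloor$.

A group of level $0$ is a window of $\ell$ consecutive times. A group of level $h\ge1$ consists
of two groups of level $h-1$ separated by a gap of length
$\lceil(2^h\log16+\log L)^{1/\kappa}\rceil$. Across this gap the mixing coefficient is at most
$16^{-2^h}$. Since $\kappa<1$, the gaps in a group with $N$ windows have total length
$O(N^{1/\kappa})=o(n)$. So such a group fits in $\{1,\dots,n\}$ for large $n$.

Suppose that each window determines an event of $P_\theta$-probability at most $1/15$. Let
$\Lambda_h\ge1$ be the largest value of $P_\theta16^S$ over the groups of level $h$, where $S$
counts the events that occur in the group. The covariance of two nonnegative bounded variables is
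at most the product of their suprema and their mixing coefficient. Hence $\Lambda_0\le2$ and
$\Lambda_h\le\Lambda_{h-1}^2+1$. It follows that $\Lambda_h+1\le(\Lambda_{h-1}+1)^2$, and so
$\Lambda_h\le3^{2^h}$. By Markov's inequality, at least half of the $N$ events occur with
probability at most
\begin{equation}\label{maj}
(3/4)^N\le e^{-(8+c_1)n\eps_n^2}.
\end{equation}

Take an $\eps_n$-net of $\Theta_n$ with at most $e^{c_1n\eps_n^2}$ points. For each of its points
$t$ with $d(t,\theta_0)\ge(r-1)\eps_n$, apply the test $p_t^{(\ell)}>p_{\theta_0}^{(\ell)}$ in
every window. For large $n$ we have $1/(8c_2)\le\ell\eps_n^2\le1/(2c_2)$. By stationarity and
Lemma \ref{l1}(c), the error probabilities of this test at $\theta_0$ and on $B(t,\eps_n)$ are at
most
$$2e^{-(r-1)^2/(16c_2)}+L/c_2\le1/15$$
for large $r$. Let $\phi$ reject if, for some such $t$, at least half of the windows reject. With
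$A=\{d(\theta,\theta_0)>r\eps_n\}$, \eqref{maj} gives
$$P_0\phi\le e^{-8n\eps_n^2},\qquad P_0[(1-\phi)I(A)]\le2e^{-8n\eps_n^2}.$$
By Markov's inequality, Lemma \ref{l1}(a) and the Borel--Cantelli lemma, almost surely
$I(A)\le e^{-7n\eps_n^2}$ and $I(\Theta)\ge e^{-6n\eps_n^2}$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}{\rm(ii)}]
Translate so that $\theta_0=0$. This only changes the mean of the prior. Put $\eps=1/60$,
$a=10^{-10}$ and, for $j\ge1$,
$$\pi_j=a\,16^{-j}\exp(-2^{j\kappa}),\qquad\lambda_j=\exp(2^{j\kappa}/2).$$
Let $P_{\theta,0}=G_\theta\otimes F$. For $j\ge1$ let
$P_{\theta,j}=G_{\Gamma\theta}\otimes F_\theta$, where $F_\theta$ is built with $\lambda=\lambda_j$.

Independently for all $t\in\mathbb Z$ and $j\ge1$, place a mark $(t,j)$ with probability $\pi_j$.
It has level $j$ and covers the times $t,\dots,t+2^j-1$. Almost surely each time is covered by
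finitely many marks. Let $J_t$ be the highest level of a mark covering $t$, and $J_t=0$ if there
is none. The marks are not observed. Given the marks, let the $X_t$ be independent with laws
$P_{\theta,J_t}$.

This sequence is stationary. For $\|\theta\|\le\eps/4$ it is i.i.d.\ with law
$G_\theta\otimes F$. On this ball \eqref{sep} holds and $P_0R_\theta^{-1/2}=e^{24n\|\theta\|^2}$,
which gives \eqref{loc} with $L=240$.

{\it Continuity.} We have $P(J_t=j)\le2^j\pi_j$. Convexity of $K$ and Lemma \ref{l2}(a) give
$$K(p_\theta^{(n)},p_{\theta'}^{(n)})\le nd^2\Big(32+\sum_{j\ge1}2^j\pi_j\big(4\eps^{-2}+\lambda_j^2/4\big)\Big)\le33nd^2.$$

{\it Separation.} For every $j$ we have $\rho(P_{\theta,j},P_{0,0})\le e^{-2\|\theta\|^2}$. If
$j=0$, $\|\theta\|\le\eps/2$ or $\|\theta\|\ge4\eps$, this comes from the Gaussian factor.
Otherwise it comes from Lemma \ref{l2}(b), since $32\eps^2\le1/96$.

At most $n2^j$ possible marks of level $j$ meet $\{1,\dots,n\}$. Expand $p_\theta^{(n)}$ as a
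mixture over the finite configurations of these marks, and use subadditivity of the square root.
This gives
$$\rho(p_\theta^{(n)},p_0^{(n)})\le e^{-2n\|\theta\|^2}\prod_{j\ge1}(1+\sqrt{\pi_j})^{n2^j}
\le e^{n\sqrt a-2n\|\theta\|^2}.$$
For $\|\theta\|>\eps/4$ this is at most $e^{-n\|\theta\|^2/2}$.

{\it Mixing.} Represent $X_t$ as a function of $J_t$ and an independent innovation. Erasing all
marks $(t,j)$ with $t\le0$ turns $(X_t)_{t\ge k}$ into a sequence independent of $(X_t)_{t\le0}$.
The erasure changes that sequence with probability at most
$\sum_{2^j>k}2^j\pi_j\le ae^{-k^\kappa}$. Hence $\alpha_\theta(k)\le2ae^{-k^\kappa}$, and
Assumption \ref{a2} holds.

{\it Inconsistency.} Let $n$ be large and choose $j$ with $2^{j-1}<n\le2^j$. With probability at
least $\pi_j/2$, the mark $(1,j)$ is present and no mark of higher level meets $\{1,\dots,n\}$.
Then $J_1=\dots=J_n=j$. So for $\theta\in A_\eps$, with $\lambda=\lambda_j$,
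$$R_\theta\ge\frac{\pi_j}2\prod_{t=1}^n\big(1+\zeta_tf_\theta(g_t,V_t)\big).$$
The prior has full support, so $\Pi(A_\eps)$ is a positive constant. Put
$\delta=\lambda_j^{-1}\sqrt{2\log n}$, which decays faster than any power of $n$. Looking at the
first $n$ coordinates, we get for every $\theta$
$$\Pi(B(\theta,\delta))\le(\delta n^{\gamma+1/2})^n\le6^{-n}\,\Pi(A_\eps).$$
Apply Lemma \ref{l2}(c) with $M=n$ and with $\nu$ equal to $\Pi$ conditioned on $A_\eps$. It gives
$$P_0I(A_\eps)^{-1}\le\frac4{\pi_j\Pi(A_\eps)}\le e^{3n^\kappa}.$$

On $B=B(0,\eps/4)$ the likelihood ratio is Gaussian. Extend its integral from $B$ to all of
$\ell^2$. Then $P_0I(B)^{1/2}$ is at most the affinity between two Gaussian product measures with
variances $1$ and $1+x_i$, where $x_i=64n\,i^{-1-2\gamma}$. Whatever the means are, this gives
$$P_0I(B)^{1/2}\le\prod_i\Big(\frac{2\sqrt{1+x_i}}{2+x_i}\Big)^{1/2}\le2^{-D_n},
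\qquad D_n=\lfloor n^{1/(2\gamma+1)}\rfloor,$$
since $x_i\ge64$ for $i\le D_n$. By Lemma \ref{l1}(b),
$$P_0\,\Pi(B\,|\,X^{(n)})\le2^{-D_n/2}e^{3n^\kappa/4}.$$
For $\kappa<1/(2\gamma+1)$ these bounds are summable, so $\Pi(B|X^{(n)})\to0$ almost surely.
\end{proof}

\end{document}
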